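# Stacked Kronecker-product Layers: a Short Proof of Expressiveness using Block Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of a few Kronecker products are a compact substitute for the dense matrices in language models. Panahi, Saeedi, and Arodz showed that depth restores the expressiveness lost in this substitution: for $n=m^2$ and $2\le r\le m$, every orthogonal $n\times n$ matrix is a product of $O(n^2/r)$ layers, each a sum of $r$ Kronecker products of $m\times m$ matrices. Their argument uses Givens rotations, a case analysis of indices, and permutations that move coordinates into position. We give a self-contained proof in two short steps that needs none of these. For the same $n$ and $r$, it uses at most $4n/r$ layers and applies to every invertible real matrix. One additional case covers singular matrices at the same depth. A dimension count shows that this depth is optimal in the worst case up to a constant factor, even for orthogonal matrices.

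## 1 Introduction

Most parameters of a language model are stored in dense matrices. A linear layer of width $n=1024$ has over a million entries, while a sum of 16 Kronecker products of $32\times32$ matrices has the same shape and only 32,768 parameters. Savings of this kind underlie word2ket embeddings [2], hypercomplex multiplication layers [3], and the Shapeshifter Transformer [1].

One compact layer can represent only a small family of matrices, but a stack of them can represent more. The main theorem of Panahi, Saeedi, and Arodz [1, Theorems 2 and 4] quantifies this for networks with linear activations. For $n=m^2$ and $2\le r\le m$, it states that every orthogonal $n\times n$ matrix can be written as

$$
\prod_{i=1}^{L}\sum_{j=1}^{r}A_{ij}\otimes B_{ij}, \tag{1}
$$

with real $m\times m$ matrices $A_{ij},B_{ij}$ and $L=O(n^2/r)$. As in [1], we call $r$ the rank and $L$ the depth.

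Our contribution is a simpler proof of this theorem. We turn the matrix into the identity one column at a time, which expresses it as a product of $2m$ matrices that each differ from the identity in one block column. We then split each of these into layers by reading off its blocks. The proof treats all ranks $r\ge2$ at once and invokes no matrix decomposition theorem. For $2\le r\le m$ it gives $L\le4n/r$, which improves the original bound by a factor of order $n$.

## 2 Related Work

The only earlier proof of the theorem that we know of is the one in [1], which we review in Section 3. That paper also notes that a single block of a matrix is a Kronecker product, and uses this to show that one layer suffices at rank $n$. We apply the same observation at small rank.

The factorization in our first step is known from work on computing without auxiliary memory. Burckel, Gioan, and Thomé [4, Corollary 30] show that every $n\times n$ matrix over a field is a product of $2n-1$ matrices that each differ from the identity in one row. They also group consecutive updates into block updates [4, Remark 15]. We use the transposed form, with $2n$ factors, and prove it in a few lines. Our second step rests on the vanishing of cross terms that is familiar from Gaussian elimination. Chen, Li, Kim, and Lavaei [5, Appendix C.4] use this device to split a shear into factors of the form identity plus a low-rank matrix, where rank has its ordinary meaning.

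The closest result on depth comes from quantum circuit synthesis. Chen and Yu [6, Theorem 4] prove that, for $m\ge2$, every unitary on $\mathbb{C}^m\otimes\mathbb{C}^m$ is a product of at most $4m-5$ controlled unitaries. Their factors are block diagonal, possibly after exchanging the two tensor factors, and can be applied $r-1$ blocks at a time. Depth $O(n/r)$ for unitary matrices and complex layers is therefore implicit in their work. Their proof is a recursion built on a decomposition of cosine–sine type, which our argument does not need.

Our lower bound is a standard parameter count. Similar counts appear in [6] and in the work of Ye and Lim [7] on products of Toeplitz matrices.

## 3 Limitations of Givens Rotations as Building Blocks

The proof in [1] begins by writing an orthogonal matrix as a product of about $n^2/2$ matrices that each act on two coordinates, namely Givens rotations and sign corrections. The $n$ coordinates are arranged in an $m\times m$ grid. A rotation becomes one layer if its two coordinates share a row or a column of the grid. Otherwise it is conjugated by a permutation that aligns them, and this permutation must itself be expressed through Kronecker products. Higher ranks call for a second construction that aligns $r$ coordinates at once.

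This choice of building block accounts for both the length of the proof and the size of the bound. A rotation ignores the grid, so it has to be moved into position. It also carries a single parameter, while a layer has room for $2rn$. Both difficulties disappear if each term of a layer is allowed to carry a whole $m\times m$ block.

Some lower limit on the rank is needed with any building block, and $r\ge2$ is implicit in [1]. For $r=1$, the product (1) collapses to one Kronecker product, whose blocks are all multiples of one matrix. For $m\ge2$, this excludes the orthogonal matrix $\mathrm{diag}(-1,1,\dots,1)$.

## 4 Block-column-based Representations

All matrices are real, and $n=m^2$. We write $v[k]$ for the $k$-th entry of a vector $v$, $e_1,\dots,e_n$ for the standard basis of $\mathbb{R}^n$, and $I$ for an identity matrix of the appropriate size. The $m\times m$ matrix $E_{ab}$ has a one in position $(a,b)$ and zeros elsewhere.

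We view an $n\times n$ matrix as an $m\times m$ array of $m\times m$ blocks. Then $E_{ab}\otimes B$ is the matrix with $B$ in block $(a,b)$ and zeros elsewhere. Recall that $(A\otimes B)(A'\otimes B')=AA'\otimes BB'$.

**Definition 1** (Layers and block-column matrices). *An $r$-layer is a sum of $r$ Kronecker products of $m\times m$ matrices, some of which may be zero. A block-column matrix is an $n\times n$ matrix that agrees with $I$ outside one block column $b$, that is, outside columns $(b-1)m+1,\dots,bm$.*

### 4.1 Expressiveness of Stacked Layers

**Theorem 2** (Decomposition into $r$-layers). *Let $n=m^2$ and $r\ge2$. Every invertible $n\times n$ matrix $W$, and in particular every orthogonal one, is a product of*

$$
L=2m\left\lceil\frac{m}{r-1}\right\rceil
$$

*$r$-layers. If $r\le m$, then $L\le4n/r$.*

*Proof.* First, we write $W$ as a product of $2m$ block-column matrices. Let $C_k(v)$ be the identity with its $k$-th column replaced by $v$; its determinant is $v[k]$. Put $W_0=W$. For $k=1,\dots,n$ in turn, pick a vector $v$ outside the two hyperplanes $v[k]=0$ and $(W_{k-1}v)[k]=0$, and define the invertible matrices

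$$
P_k=C_k(W_{k-1}v),\qquad Q_k=C_k(v),\qquad W_k=P_k^{-1}W_{k-1}Q_k.
$$

The three factors of $W_k$ send $e_k\mapsto v\mapsto W_{k-1}v\mapsto e_k$, and by induction each of them fixes $e_1,\dots,e_{k-1}$. Thus $W_k$ fixes $e_1,\dots,e_k$. In particular $W_n=I$, so

$$
W=P_1\cdots P_n\,Q_n^{-1}\cdots Q_1^{-1}. \tag{2}
$$

A factor with index $k$ fixes every $e_j$ with $j\ne k$. Multiplying out consecutive runs of $m$ factors in (2) therefore gives $2m$ block-column matrices.

Second, we write each of these as a product of $s=\lceil m/(r-1)\rceil$ layers. A matrix that agrees with $I$ outside block column $b$ has the form

$$
I+X_1+\dots+X_m,\qquad X_a=E_{ab}\otimes B_a.
$$

For $c\ne b$ we have $E_{ab}E_{cb}=0$, and hence $X_aX_c=0$. Divide the $X_a$ into $s$ groups of at most $r-1$ terms, with $X_b$ in the first group, and let $Y_1,\dots,Y_s$ be the group sums. Then $Y_iY_j=0$ whenever $j>1$, so

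$$
(I+Y_1)\cdots(I+Y_s)=I+Y_1+\dots+Y_s=I+X_1+\dots+X_m. \tag{3}
$$

Since $I=I\otimes I$, each $I+Y_i$ is an $r$-layer. This gives $L=2ms$ layers in total. If $r\le m$, then $s\le2+\frac{m-r}{r-1}\le2+\frac{2(m-r)}{r}=\frac{2m}{r}$, so $L\le4n/r$. $\square$

As $4n/r=O(n^2/r)$, this proves both Theorem 2 and Theorem 4 of [1].

To illustrate the second step, take $m=3$, $b=2$, and $r=2$. Then (3) reads

$$
\begin{bmatrix}I&0&0\\0&I+B_2&0\\0&0&I\end{bmatrix}
\begin{bmatrix}I&B_1&0\\0&I&0\\0&0&I\end{bmatrix}
\begin{bmatrix}I&0&0\\0&I&0\\0&B_3&I\end{bmatrix}
=
\begin{bmatrix}I&B_1&0\\0&I+B_2&0\\0&B_3&I\end{bmatrix}.
$$

The first step is equally explicit. If entry $(k,k)$ of $W_{k-1}$ is nonzero, we can take $v=e_k$. Otherwise we can take $v=e_k+e_j$, where $(k,j)$ is the position of any nonzero entry in that row. Invertibility of $W_{k-1}$ thus serves only to ensure that its $k$-th row is nonzero, and the remaining case is easy to add.

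**Corollary 3.** *Theorem 2 holds with the same $L$ for every $n\times n$ matrix. Consequently, for $n=m^2$ and $r\ge2$, every $p\times q$ matrix with $p,q\le n$ is a submatrix of a product of $2m\lceil m/(r-1)\rceil$ $r$-layers.*

*Proof.* If row $k$ of $W_{k-1}$ is nonzero, define $P_k,Q_k,W_k$ as before. If it is zero, put $P_k=C_k(W_{k-1}e_k)$ and $Q_k=I$, and obtain $W_k$ from $W_{k-1}$ by replacing column $k$ with $e_k$. The other columns of $W_k$ have zero $k$-th entry, so $P_k$ fixes them, and $P_kW_k=W_{k-1}$.

In both cases $W_{k-1}=P_kW_kQ_k^{-1}$ and $W_k$ fixes $e_1,\dots,e_k$. Hence (2) holds, and the rest of the proof does not use invertibility. For a $p\times q$ matrix, pad it with zeros to size $n\times n$. $\square$

This recovers Corollary 3 of [1], in the padded square form in which it is proved there, and adds an explicit depth.

### 4.2 Optimality of the Depth

It remains to ask whether a more elaborate construction could use far fewer layers. In the range of ranks considered in [1], it could save at most a constant factor in the worst case.

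**Theorem 4** (Tight depth-rank tradeoff). *Let $n=m^2$ and $2\le r\le m$. Let $L_{\mathrm{orth}}$ be the least $L$ such that every orthogonal $n\times n$ matrix is a product of $L$ $r$-layers, and define $L_{\mathrm{all}}$ in the same way for all real $n\times n$ matrices. Then*

$$
\frac{n-1}{4r}\le L_{\mathrm{orth}}\le\frac{4n}{r},
\qquad
\frac{n}{2r}\le L_{\mathrm{all}}\le\frac{4n}{r}.
$$

*Proof.* The upper bounds are Theorem 2 and Corollary 3. For the lower bounds, regard (1) as a polynomial map $\mathbb{R}^{2rnL}\to\mathbb{R}^{n\times n}$ in the entries of the $A_{ij}$ and $B_{ij}$. This map is Lipschitz on bounded sets, so its image has Hausdorff dimension at most $2rnL$. The orthogonal matrices form a smooth submanifold of dimension $n(n-1)/2$, so the image can contain them only if $2rnL\ge n(n-1)/2$. Likewise, it can contain all matrices only if $2rnL\ge n^2$. $\square$

For these ranks, our stack has $2rnL\le8n^2$ parameters, at most eight times as many as the dense matrix it represents.

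## 5 Comparison with the Givens-based Proof

Table 1 compares the ingredients and the conclusions of the two proofs.

Table 1: **Comparison with the proof in [1]**, for $n=m^2$ and $2\le r\le m$.

| | Proof in [1] | This proof |
|---|---|---|
| Initial factorization | Givens QR (cited), then sign corrections | Identity (2), proved directly |
| Conversion to layers | Three index cases, with conjugation by a permutation in the third | Identity (3) |
| Ranks above two | A second construction | The same argument |
| Depth at $r=2$ | $3n^2/2$ | $2n$ |
| Depth at rank $r$ | $O(n^2/r)$ | At most $4n/r$ |
| Depth for arbitrary matrices | Stated as finite | At most $4n/r$ |

The construction in [1] has one feature that ours lacks. The layers it produces for an orthogonal matrix are themselves orthogonal, although its theorems do not assert this. Our layers need not be orthogonal, and we make no claim about their conditioning.

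## 6 Conclusion

The expressiveness theorem for stacked Kronecker-product layers follows from two elementary facts. Every $m^2\times m^2$ matrix is a product of $2m$ block-column matrices, and the blocks of such a matrix can be applied $r-1$ at a time without producing cross terms. For $n=m^2$ and $2\le r\le m$, these facts and a dimension count identify the worst-case depth as $\Theta(n/r)$. Like the original theorem, the results concern exact representation with linear activations, and they do not address which representations are found by training.
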